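# A Square Root Law for Type-by-Type Relaxations of Assortment Optimization under Mixtures of Multinomial Logits

Claude

*Autonomous unpublished manuscript*

**Abstract**

Feldman and Topaloglu bound the optimal expected revenue under a mixture of multinomial logit models by decomposing over customer types and placing a grid on the no purchase probability. We determine how far this discretization can be improved, measuring error against the limit of their bound under infinitely fine grids. Let $U=\ln(1/p_{\min})$, where $p_{\min}$ is the smallest no purchase probability. With $K$ subproblems per type, their worst-case relative error is $e^{U/K}-1$ even for the best grid. We give $K$ one-dimensional convex subproblems whose error is at most $U/(2K^2)$.

We then prove two matching lower bounds for convex formulations that are built separately for each type. Both use two-type instances with no duality gap. First, if the $n$ products interact only through $K-1$ shared variables and $o(n)$ sums, then the best possible error is $(1+o(1))\,U/(4K^2)$ as $U$ and $K/U$ grow. Second, without this structural assumption and for $p_{\min}\le 0.01$, the treewidth needed for a small error $\varepsilon$ is $\Theta(\min\{\sqrt{U/\varepsilon},\,1/\varepsilon\})$. For $p_{\min}=0.01$ and a guarantee of 0.1%, the original scheme needs $K=4608$, ours works with $K=48$, and no method of the first kind works with $K\le 30$.

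---

When customers choose according to a mixture of multinomial logit models, finding the best assortment is NP-hard, and heuristics are judged against upper bounds. A standard bound is due to Feldman and Topaloglu (2015). It lets each customer type have its own assortment and charges penalties for disagreement. Each single-type problem is then relaxed to a family of continuous knapsack problems, one for each interval of a grid on the no purchase probability.

The grid determines the cost of this bound. Feldman and Topaloglu prove that a geometric grid with ratio $1+\rho$ is within a factor $1+\rho$ of every other grid. In their example, $\rho=0.001$ calls for about 4600 knapsack problems per type whenever the penalties change. The average gap in their experiments is 0.11%, barely more than this value of $\rho$. It is therefore natural to ask how much accuracy $K$ subproblems per type can deliver.

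In this paper, we answer this question. Our benchmark is the grid-free bound $Z^\infty$, to which their bound converges as the grid is refined. Throughout, $U=\ln(1/p_{\min})$.

Our answer has two parts. The first starts from the fact that the expected revenue from one type is concave along lines on which revenue and total preference weight rise together. These directions need no discretization. We put a grid on one combination of the revenue and the logarithm of the no purchase probability, and handle the remaining direction by convex minimization. The number of subproblems drops to roughly its square root.

The second part shows that this square root cannot be avoided. We construct a chain of assortments that are all optimal for suitable penalties. If a convex formulation passes few numbers between products, then Radon's theorem gives two mixtures of these assortments that pass the same numbers. Letting some products follow one mixture and the rest follow the other produces a feasible point whose value is too high. This argument does not refer to a grid, so it also covers linear, conic and semidefinite formulations.

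Our contributions are as follows. 1) We show that no placement of $K$ grid intervals improves the worst-case factor $e^{U/K}$ of the original scheme. 2) We give a bound with $K$ subproblems per type that is within a factor $1+\frac2K\tanh\frac{U}{4K}$ of $Z^\infty$, for any numbers of products and types. The constant 2 can be replaced by $1+o(1)$ as $K$ and $U$ grow. 3) We prove that every type-by-type method with $K-1$ shared variables and $o(n)$ sums over products has error at least $\frac{U}{U+1}\cdot\frac1{2K}\tanh\frac U{2K}$. This matches our bound, including the constant, as $U$ and $K/U$ grow. If identical products are treated identically, then a single instance with $2K+1$ products defeats even formulations with $K-1$ shared variables that are tailored to it. 4) For $p_{\min}\le0.01$, we prove that our formulation has the smallest treewidth, up to a constant factor, among all type-by-type convex formulations with the same guarantee.

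Section 1 discusses earlier work, and Section 2 defines the grid-free bound. Section 3 gives the new bound. Section 4 describes the formulations that we compare it with. Section 5 develops two tools, which Sections 6 and 7 use to prove the lower bounds. Section 8 concludes.

## 1 Literature Review

The closest work is Feldman and Topaloglu (2015), from which we take the decomposition and the penalties. The grid guarantee is Proposition 3 in the October 2013 version of their paper. Kunnumkal (2015) compares the available bounds analytically and proposes a tighter one. For a single type with product costs, Kunnumkal and Martínez-de-Albéniz (2019) solve a parametric relaxation without a grid, using a number of knapsack problems that grows polynomially with $n$. Leitner et al. (2021) speed up the geometric grid by refining it adaptively and discarding intervals. These two methods work with given costs. Our subproblems are fixed before the penalties are known, and their number does not depend on $n$.

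Another line of work relaxes integer programs. Bront et al. (2009) give a linear formulation, and Şen et al. (2018) give a conic one strengthened by McCormick inequalities. Section 6 covers both. He et al. (2023) obtain stronger relaxations by using variables for pairs and larger sets of products. Such variables fall outside Section 6, but Section 7 allows them in the formulation of each type. We are not aware of earlier lower bounds on the shared variables or the treewidth that relaxations of this problem need.

Errors of order $1/K^2$ are familiar in global optimization. Vavasis (1992) obtains them for quadratic programs by discretizing only the nonconvex directions, and Shen and Yu (2018) write a ratio as a maximum of concave functions. We borrow this principle. What is new in Section 3 is a family of pieces whose error is linear in $U$, with an asymptotically optimal constant. Burlacu et al. (2026) study optimal constants for the related problem of approximating a product of two variables by piecewise linear functions.

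Our lower bounds have several relatives. Lubin et al. (2022) use midpoints to obstruct mixed-integer convex representations. Exchanging parts of two solutions that send the same message is a standard step in communication complexity, and Abelson (1980) studies the number of real-valued messages that a smooth computation needs. Faenza et al. (2018) ask how large formulations must be when the original constraints have small treewidth. In contrast, we bound the treewidth of the convex formulation itself.

## 2 Problem Formulation and Grid-Free Bound

There is a set $N$ of $n$ products with revenues $r_j>0$, and a set $G$ of customer types with probabilities $\alpha^g>0$. Type $g$ has preference weights $v^g_j\ge0$, not all zero. For $x\in[0,1]^N$, we write

$$A^g(x)=\sum_{j\in N} r_jv_j^gx_j,\qquad D^g(x)=1+\sum_{j\in N} v_j^gx_j,\qquad R^g(x)=\frac{A^g(x)}{D^g(x)}.$$

We identify sets with their indicator vectors and drop $g$ when the type is clear. The optimal expected revenue is $Z^*=\max_{x\in\{0,1\}^N}\sum_g\alpha^gR^g(x)$, and $p_{\min}=\min_g1/D^g(\mathbf 1)$. From now on, $U>0$ is a parameter, and we consider the instances with $p_{\min}\ge e^{-U}$.

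The admissible penalties form the set $\Lambda=\{\lambda:\sum_g\alpha^g\lambda^g_j=0\ \ \forall j\in N\}$. The grid-free bound is

$$Z^\infty=\inf_{\lambda\in\Lambda}\sum_{g\in G}\alpha^g\,\Pi^g(\lambda),\qquad \Pi^g(\lambda)=\max_{x\in[0,1]^N}\{R^g(x)-\lambda^g\cdot x\}.\tag{1}$$

The penalties cancel at any common $x$, so $Z^\infty\ge Z^*$. Given a grid $p_{\min}=p^1\le\dots\le p^{K+1}=1$, Feldman and Topaloglu replace $\Pi^g(\lambda)$ by

$$\max_{k\le K}\ \max_{x\in[0,1]^N}\{p^{k+1}A^g(x)-\lambda^g\cdot x\;:\;D^g(x)\le1/p^k\}.\tag{2}$$

For the geometric grid, we have $p^{k+1}A^g(x)\le e^{U/K}R^g(x)$ whenever $x$ is feasible for interval $k$. Also, each $x$ is feasible for some $k$ with $p^{k+1}A^g(x)\ge R^g(x)$. Since $\Lambda$ is invariant under scaling, their bound lies between $Z^\infty$ and $e^{U/K}Z^\infty$. The next proposition shows that moving the grid points cannot improve this factor.

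**Proposition 1** *For any $\gamma<e^{U/K}$, there is an instance with one type, two products, $p_{\min}=e^{-U}$ and $Z^\infty=Z^*=1$, on which every grid with $K$ intervals gives a bound of at least $\gamma$.*

*Proof.* Product 0 has a small weight $\sigma$ and revenue $(1+\sigma)/\sigma$. Product 1 has weight $e^U-1-\sigma$ and revenue 1. Then $A(x)\le D(x)$, with equality when $x_0=1$. Since $\Lambda=\{0\}$, we get $Z^\infty=Z^*=1$.

If $p^k\le1/(1+\sigma)$, then some $x$ has $x_0=1$ and $D(x)=1/p^k$, so interval $k$ has value at least $p^{k+1}/p^k$ in (2). These ratios multiply to at least $e^U/(1+\sigma)$. One of them is therefore at least $(e^U/(1+\sigma))^{1/K}$, which exceeds $\gamma$ for small $\sigma$. $\square$

Our approximations have additive errors, and the following lemma converts them to relative errors. For $t\in(0,1]$, let $\hat Z^g(t)=\max_{x\in[0,1]^N}R^g(tx)$. A ratio of affine functions attains its maximum at a vertex. Thus, $\hat Z^g(t)$ is the optimal revenue of a single multinomial logit model, and it can be found by sorting the revenues (Talluri and van Ryzin 2004).

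**Lemma 2** *For any $t\in(0,1]$, we have $\sum_g\alpha^g\hat Z^g(t)\le(1+t)Z^\infty$.*

*Proof.* Fix $\lambda\in\Lambda$. For each $x\in[0,1]^N$, we have $\Pi^g(\lambda)\ge R^g(tx)-t\lambda^g\cdot x$ and $\Pi^g(\lambda)\ge-\lambda^g\cdot(\mathbf 1-x)$. Adding $t$ times the second inequality to the first and maximizing over $x$ gives $(1+t)\Pi^g(\lambda)\ge\hat Z^g(t)-t\lambda^g\cdot\mathbf 1$. The last term vanishes when we average over $g$. $\square$

## 3 Upper Bound from Concave Pieces

In this section, we approximate $R$ by a maximum of $K$ concave functions. The error is governed by

$$E(K,U)=\frac1K\tanh\frac U{4K}\ \le\ \min\Big\{\frac U{4K^2},\frac1K\Big\}.$$

The tangent plane of $A/D$ at a point with no purchase probability $p$ and revenue $\theta$ is $\theta+p(A-\theta D)$. Each of our pieces is the lower envelope of the tangent planes along a curve $\theta=\tau-\beta\ln p$, shifted upward.

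To cover the points with $R(x)\le H$ and $\ln D(x)\le W$, where $H,W>0$, we set

$$\bar s=\frac W{2K},\qquad \eta=H\,E(K,W),\qquad \beta=\frac{\eta\,e^{\bar s}}{(e^{\bar s}-1)^2},\qquad \mu=\beta\bar s+\frac\eta{e^{\bar s}-1}.$$

For $k=1,\dots,K$, we let $\tau_k=-\beta W+\mu+(k-1)(2\mu+\eta)$ and $\theta_k(p)=\tau_k-\beta\ln p$. The pieces are

$$f_k(x)=\eta+\min_{p>0}T_k(x,p),\qquad T_k(x,p)=\theta_k(p)+p\,\big(A(x)-\theta_k(p)D(x)\big).\tag{3}$$

Expanding gives $T_k=\tau_k-\beta\ln p+p(A-\tau_kD)+\beta Dp\ln p$. This function is affine in $x$ and convex in $p$. It tends to infinity as $p\to0$ or $p\to\infty$, uniformly over the cube. So the minimum exists and $f_k$ is concave.

**Lemma 3** *For all $x\in[0,1]^N$, we have $\max_kf_k(x)\le R(x)+\eta$. If $R(x)\le H$ and $\ln D(x)\le W$, then we also have $\max_kf_k(x)\ge R(x)$.*

*Proof.* Let $\chi=R(x)-\beta\ln D(x)$, and write $p=e^{-s}/D(x)$ with $s\in\mathbb R$. Then

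$$R(x)-T_k(x,p)=\big(R(x)-\theta_k(p)\big)\big(1-pD(x)\big)=(\chi-\tau_k-\beta s)(1-e^{-s}).\tag{4}$$

Taking $s=0$ proves the first claim.

Under the assumptions of the second claim, $\chi\in[-\beta W,H]$. We have

$$2\mu+\eta=2\beta\bar s+\eta\coth(\bar s/2)=(\beta W+H)/K,$$

so the intervals $[\tau_k-\mu,\tau_k+\mu+\eta]$ cover $[-\beta W,H]$. Choose $k$ with $-\mu\le\chi-\tau_k\le\mu+\eta$. It suffices to show that (4) is at most $\eta$ for all $s\ne0$.

The function $h(s)=\beta s+\eta/(e^s-1)$ is convex on $s>0$, and our choice of $\beta$ gives $h'(\bar s)=0$. Thus, $h(s)\ge h(\bar s)=\mu$ for all $s>0$. If $s>0$, then

$$\chi-\tau_k\le h(s)+\eta=\beta s+\frac{\eta}{1-e^{-s}}.$$

If $s<0$, then

$$\chi-\tau_k\ge-h(-s)=\beta s+\frac{\eta}{1-e^{-s}}.$$

Since $1-e^{-s}$ has the sign of $s$, the right side of (4) is at most $\eta$ in both cases. $\square$

We let $Z_K$ be the bound obtained from (1) by replacing each $R^g$ with the maximum of $K$ pieces. By the minimax theorem, the subproblem for one piece is

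$$\max_{x\in[0,1]^N}\{f_k(x)-\lambda\cdot x\}=\eta+\min_{p>0}\Big\{(1-p)\theta_k(p)+\sum_{j\in N}\big[p\,v_j(r_j-\theta_k(p))-\lambda_j\big]^+\Big\}.\tag{5}$$

The expression in braces takes $O(n)$ operations to evaluate. It equals $\max_x\{T_k(x,p)-\lambda\cdot x\}$, so it is jointly convex in $(p,\lambda)$. Choosing the penalties therefore remains a convex program. Every value of $p$ gives a valid bound, so (5) need not be solved exactly.

**Theorem 4** *(a) With $K$ pieces per type, built with $H=\hat Z^g(1)$ and $W=U$, every instance with $p_{\min}\ge e^{-U}$ satisfies*

$$Z^\infty\le Z_K\le\big(1+2E(K,U)\big)Z^\infty.$$

*(b) There is a choice of $K$ pieces per type for which the same inequalities hold with $2E(K,U)$ replaced by $(1+o(1))E(K,U)$. The $o(1)$ term depends only on $K$ and $U$, and vanishes as both tend to infinity.*

*Proof.* For (a), Lemma 3 gives $R^g\le\max_kf_k^g\le R^g+E(K,U)\hat Z^g(1)$ on the whole cube. We substitute this in (1) and apply Lemma 2 with $t=1$.

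For (b), fix $t\in(0,1/2)$, and let $K_1=\lceil tK\rceil$ and $K_2=K-K_1$. We build $K_1$ pieces with $H=\hat Z^g(1)$ and $W=2\ln(1/t)$, and $K_2$ pieces with $H=(1+t)\hat Z^g(t)$ and $W=U$. The first family covers the points with $D^g(x)\le t^{-2}$. At any other point,

$$\hat Z^g(t)\ge R^g(tx)\ge R^g(x)\,\frac{tD^g(x)}{1+tD^g(x)}\ge\frac{R^g(x)}{1+t},$$

so the second family covers it. By Lemmas 2 and 3, we have $Z_K\ge Z^\infty$, and the relative error is at most

$$2E\big(K_1,2\ln(1/t)\big)+(1+t)^2E(K_2,U).$$

Concavity of $\tanh$ on $[0,\infty)$ gives $E(K_2,U)\le(K/K_2)^2E(K,U)$. The inequalities $z/(1+z)\le\tanh z\le z$ give

$$\frac{2E(K_1,2\ln(1/t))}{E(K,U)}\le\frac{\ln(1/t)}{t^2}\Big(\frac4U+\frac1K\Big).$$

Hence the ratio of the error to $E(K,U)$ has limit superior at most $(1+t)^2/(1-t)^2$. Letting $t$ decrease to zero slowly enough completes the proof. $\square$

## 4 Convex Formulations

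To ask whether Theorem 4 can be improved, we need a class of competitors that is not tied to grids.

A *formulation* for a type consists of a convex set $Q$ and an affine objective $\ell$. The points $y\in Q$ have finitely many coordinates, which include a vector $x(y)\in[0,1]^N$. We require validity: for every assortment $S$, some $y\in Q$ has $x(y)=S$ and $\ell(y)\ge R(S)$. We call such a point a *lift* of $S$. Formulations for all types give the upper bound

$$Z^F=\inf_{\lambda\in\Lambda}\sum_g\alpha^g\sup_{y\in Q^g}\{\ell^g(y)-\lambda^g\cdot x(y)\}.$$

If the points $y^g\in Q^g$ have a common $x$, then

$$Z^F\ge\sum_g\alpha^g\ell^g(y^g).\tag{6}$$

Our lower bounds go through (6). They therefore also apply when the formulations are joined through $x$ and solved as one convex program.

A *type-by-type method* assigns a formulation to each type using only $U$, the revenues and the weights of that type. Its *error* is the supremum of $Z^F/Z^\infty-1$ over the instances with $p_{\min}\ge e^{-U}$. Some restriction of this kind is necessary. If optimal penalties $\lambda$ were known in advance, then the affine objective $\Pi^g(\lambda)+\lambda^g\cdot x$ on the cube would already attain $Z^\infty$.

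We use two measures of complexity. A *block formulation* with $m$ *shared variables* and $d$ *sums* has variables $x$, $w\in\mathbb R^m$, $u_j\in\mathbb R^d$ for $j\in N$, and the objective variable $\ell$. Its constraints are

$$(x_j,w,u_j)\in C_j\quad\forall j\in N,\qquad\Big(w,\sum_{j\in N}u_j,\ \ell\Big)\in C,\tag{7}$$

where $C_j$ and $C$ are arbitrary convex sets. Auxiliary variables that appear in only one of these sets are allowed, since they can be projected out. The formulation is *symmetric* if products with the same revenue and the same weight for this type have the same set $C_j$.

The relaxation of Bront et al. (2009) is a symmetric block formulation whose only shared variable is the no purchase probability. The relaxation of Şen et al. (2018) has the total weight as a second shared variable.

The second measure needs no structure. Suppose that $Q$ is described by convex constraints, each involving some subset of the variables. Join two variables whenever they appear in a common constraint. The *treewidth* of the formulation is the treewidth of this graph. We place no limit on the number of variables or constraints.

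The disjunctive construction of Balas (1998) turns our pieces into a formulation. It uses weights $\pi_k\ge0$ with $\sum_k\pi_k=1$, variables $0\le x_{jk}\le\pi_k$ with $x_j=\sum_kx_{jk}$, and the sums $A_k=\sum_jr_jv_jx_{jk}$ and $B_k=\sum_jv_jx_{jk}$. The objective is $\sum_k\ell_k$, where

$$\ell_k\le\pi_k\big(\eta+(1-p)\theta_k(p)\big)+p\big(A_k-\theta_k(p)B_k\big)\qquad\forall p>0,$$

and $\eta$ is the shift of piece $k$. These constraints say that $\ell_k\le\pi_kf_k(x_{\cdot k}/\pi_k)$ when $\pi_k>0$, and that $\ell_k\le0$ otherwise. Hence $Z^F=Z_K$.

This is a symmetric block formulation with $K-1$ shared variables and $2K$ sums. The same construction applies to (2), so $K-1$ shared variables correspond to $K$ subproblems.

To bound the treewidth, we compute $A_k$ and $B_k$ through running totals. For each product $j$, we form a bag containing $\pi$, $x_j$, the variables $x_{jk}$, and the totals before and after $j$. A last bag contains $\pi$, the final totals and the variables $\ell_k$. These bags form a path decomposition and have at most $6K+1$ elements each. The treewidth is therefore at most $6K$.

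## 5 Instances without a Duality Gap

Our first tool builds instances with $Z^\infty=Z^*$, so that any gap is caused by the formulation.

Fix a first type. We call a list of products $0,1,\dots,J$ *descending* if the revenues $\rho_j=R(\{0,\dots,j\})$ satisfy three conditions:

- $\rho_0=1>\rho_J$;
- $r_j\le\rho_{j-1}$ for $j=1,\dots,J$;
- $r_j\le\rho_J$ for every product that is not in the list.

The *reward* of product $j\in\{1,\dots,J\}$ is $c_j=\rho_{j-1}-\rho_j$. All other products have reward zero. These rewards are marginal values along a chain, as in the greedy algorithm for submodular functions (Lovász 1983). The next lemma adds a second type that pays them.

**Lemma 5** *For any descending list and $\xi>0$, there are a second type with total preference weight $\xi$ and type probabilities such that $Z^\infty=Z^*$ and the following holds. For any formulations of the two types and any $y\in Q^1$,*

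$$Z^F\ge\big(\ell^1(y)+c\cdot x(y)-\xi\big)Z^*.$$

*Proof.* Letting $d_j=D(\{0,\dots,j\})$, we have $c_j=v_j(\rho_{j-1}-r_j)/d_j\ge0$. We first show that

$$R^1(x)+c\cdot x\le1\qquad\forall x\in[0,1]^N.\tag{8}$$

Let $x^j$ agree with $x$ on $\{0,\dots,j\}$ and vanish elsewhere. Let $\gamma_j=1-\sum_{i\le j}c_ix_i$, so that $\gamma_j\ge\rho_j$. We claim that $R(x^j)\le\gamma_j$. This holds for $j=0$, because $R(x^0)$ increases in $x_0$.

For $j\ge1$, the value $R(x^j)$ is an average of $R(x^{j-1})$ and $r_j$. The weight on $r_j$ is $\omega=v_jx_j/D(x^j)\ge v_jx_j/d_j$. By induction,

$$R(x^j)\le\gamma_{j-1}-\omega(\gamma_{j-1}-r_j)\le\gamma_{j-1}-\frac{v_jx_j}{d_j}(\rho_{j-1}-r_j)=\gamma_j.$$

Finally, $R(x)$ is an average of $R(x^J)$ and revenues that are at most $\rho_J\le\gamma_J$. This proves (8).

Now let $v_j^2=\zeta c_j/r_j$, where $\zeta>0$ makes these weights sum to $\xi$. Let $\alpha^1=\zeta/(1+\zeta)$ and $\alpha^2=1/(1+\zeta)$. On the cube, we have

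$$\frac{\zeta\,c\cdot x}{1+\xi}\le R^2(x)\le\zeta\,c\cdot x.$$

The penalties $\lambda^1=-c$ and $\lambda^2=\zeta c$ are admissible, and by (8) they give $Z^\infty\le\alpha^1$. Offering only product 0 earns $\alpha^1$. Thus, $Z^\infty=Z^*=\alpha^1$.

Given $y\in Q^1$, write $x=x(y)$ as a convex combination of assortments. The same combination of their lifts is a point $y^2\in Q^2$ with $x(y^2)=x$ and $\ell^2(y^2)\ge\zeta\,c\cdot x/(1+\xi)$. Since $c\cdot x\le1$, this value is at least $\zeta(c\cdot x-\xi)$. The result follows from (6). $\square$

Our second tool finds two different mixtures that a small set of variables cannot distinguish.

**Lemma 6** *For any $w^0,\dots,w^m\in\mathbb R^{m-1}$, there are probability vectors $\pi,\pi'$ on $\{0,\dots,m\}$ such that $\sum_i\pi_iw^i=\sum_i\pi'_iw^i$ and the tails $F_i=\sum_{l\ge i}\pi_l$ and $F_i'=\sum_{l\ge i}\pi'_l$ satisfy $\sum_{i=1}^m|F_i-F_i'|\ge1$.*

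*Proof.* As in Radon's theorem, the $m+1$ points have an affine dependence. Its positive and negative parts, once normalized, give $\pi$ and $\pi'$ with equal means and disjoint supports. Let $e_i=F_i-F_i'$, with $e_0=e_{m+1}=0$. Then

$$2=\sum_{i=0}^m|\pi_i-\pi'_i|=\sum_{i=0}^m|e_i-e_{i+1}|\le2\sum_{i=1}^m|e_i|.\qquad\square$$

## 6 Lower Bound on the Number of Shared Variables

We now show that the constant in Theorem 4(b) cannot be improved when $U$ and $K/U$ are large. Define

$$L(K,U)=\frac U{U+1}\cdot\frac1{2K}\tanh\frac U{2K}.$$

**Theorem 7** *Let $K\ge1$, $U>0$ and $0<\Delta<L(K,U)$.*

*(a) There is an instance with two types, $2K+1$ products, $p_{\min}=e^{-U}$ and $Z^\infty=Z^*$, on which $Z^F\ge(1+\Delta)Z^*$ whenever the first type uses a symmetric block formulation with at most $K-1$ shared variables. This formulation may have any number of sums and may depend on the entire instance.*

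*(b) Consider a type-by-type method that produces block formulations, not necessarily symmetric, with at most $K-1$ shared variables and $o(n)$ sums. There is an instance with two types, $p_{\min}=e^{-U}$ and $Z^\infty=Z^*$, on which this method has $Z^F\ge(1+\Delta)Z^*$.*

*Proof.* We begin with the first type. Product 0 has a small weight $\sigma$ and revenue $(1+\sigma)/\sigma$. Let

$$U'=U-\ln(1+\sigma),\qquad q=e^{U'/K},\qquad\delta=\frac{U'}{K(U'+1)},\qquad D_i=(1+\sigma)q^i.$$

For $i=1,\dots,K$, group $i$ consists of $M$ identical products, where $M$ is even. Each has weight $(D_i-D_{i-1})/M$ and revenue $\bar r_i=1-i\delta-\delta/(q-1)$. These revenues are positive because $q-1>U'/K$. Let $S_i$ contain product 0 and the first $i$ groups. Then $D(S_i)=D_i$ and $D_K=e^U$.

We claim that adding a fraction $s$ of group $i$ to $S_{i-1}$ gives revenue

$$1-(i-1)\delta-\delta\,\phi(s),\qquad\text{where }\ \phi(s)=\frac{qs}{1+(q-1)s}.\tag{9}$$

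By induction, $R(S_{i-1})=1-(i-1)\delta=\bar r_i+\delta q/(q-1)$. Adding products of group $i$ leaves $(R-\bar r_i)D$ unchanged and multiplies $D$ by $1+(q-1)s$. This gives (9), and in particular $R(S_i)=1-i\delta$.

The revenue stays above $\bar r_i$ while group $i$ is added. So any list that starts with product 0 and takes the groups in sequence is descending. By (9), the first fraction $s$ of each group carries total reward $\delta\phi(s)$.

As $\sigma\to0$, we have

$$\delta\Big(\phi\big(\tfrac12\big)-\tfrac12\Big)=\frac\delta2\cdot\frac{q-1}{q+1}\to L(K,U).$$

We fix $\sigma$ so that this quantity exceeds $\Delta$.

Next, take a block formulation and lifts $y^0,\dots,y^K$ of $S_0,\dots,S_K$. Applying Lemma 6 to their shared variables gives points $y=\sum_i\pi_iy^i$ and $y'=\sum_i\pi'_iy^i$ of $Q$ with the same $w$. For $j$ in group $i$, we have $x_j=F_i$ and $x'_j=F'_i$. Their average objective value $\bar\ell$ satisfies

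$$\bar\ell\ge1-\frac\delta2\sum_{i=1}^K(F_i+F'_i).\tag{10}$$

For $a\in[0,1]^N$ with $a_0=1/2$, we form a point $\bar y$ with shared variables $w$, objective value $\bar\ell$ and

$$(\bar x_j,\bar u_j)=a_j(x_j,u_j)+(1-a_j)(x'_j,u'_j).$$

Since $y$ and $y'$ have the same $w$, the point $\bar y$ satisfies every constraint $C_j$ in (7). Suppose that each group satisfies

$$\sum_{j\in\text{group}}\big(a_j-\tfrac12\big)(u_j-u'_j)=0.\tag{11}$$

Then $\bar y$ has the same sums as $(y+y')/2$. So it also satisfies $C$, and $\bar y\in Q$.

For (a), take $M=2$ and fix the list in advance. By symmetry, we can replace the two vectors $u_j$ of each group by their average in every lift. In group $i$, let the first product copy whichever of $y$ and $y'$ has the larger value of $x_j$, and let the second product copy the other. Then (11) holds. The contribution of group $i$ to $c\cdot\bar x$ is

$$\delta\min\{F_i,F'_i\}+\delta\phi\big(\tfrac12\big)|F_i-F'_i|=\frac\delta2(F_i+F'_i)+\delta\Big(\phi\big(\tfrac12\big)-\tfrac12\Big)|F_i-F'_i|.\tag{12}$$

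By (10) and Lemma 6, we get $\bar\ell+c\cdot\bar x\ge1+\delta(\phi(1/2)-1/2)>1+\Delta$. Part (a) follows from Lemma 5 with a small $\xi$. Neither the list nor $\xi$ depends on the formulation.

For (b), let $d$ be the number of sums and set $s=1/2-(d+1)/M$. Since $n=KM+1$ and $d=o(n)$, we can choose $M$ so large that $s>0$ and $\delta(\phi(s)-1/2)>\Delta$.

In each group, consider the vectors $a\in[0,1]^M$ that satisfy (11) and $\sum_ja_j=M/2$. They form a nonempty polytope defined by $d+1$ equations, so a vertex has at most $d+1$ fractional coordinates. Such a vertex has at least $sM$ ones and at least $sM$ zeros.

With this choice, every product of group $i$ has $\bar x_j\ge\min\{F_i,F_i'\}$, and at least $sM$ of them have $\bar x_j=\max\{F_i,F'_i\}$. We list the latter first. The contribution of the group is then at least (12) with $\phi(s)$ in place of $\phi(1/2)$. Hence $\bar\ell+c\cdot\bar x>1+\Delta$. The formulation of the first type does not depend on the second type, so Lemma 5 completes the proof. $\square$

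Combining Theorems 4 and 7 gives the following.

**Corollary 8** *Let $\varepsilon^*(K,U)$ be the infimum of the errors of the methods in Theorem 7(b). Then*

$$L(K,U)\le\varepsilon^*(K,U)\le2E(K,U)\le4\Big(1+\frac1U\Big)L(K,U).$$

*If $U\to\infty$ and $K/U\to\infty$, then $\varepsilon^*(K,U)=(1+o(1))\,U/(4K^2)$.*

Thus, as $U\to\infty$ and $\varepsilon U\to0$, the smallest $K$ that guarantees error $\varepsilon$ is $(\frac12+o(1))\sqrt{U/\varepsilon}$.

For a numerical comparison, take $p_{\min}=0.01$ and $\varepsilon=0.001$. By Proposition 1, the original scheme needs $K\ge4608$. By Theorem 4(a), $K=48$ suffices. Since $L(30,\ln100)>0.00104$, no method in Corollary 8 succeeds with $K\le30$.

Theorem 7(a) also applies to grids that are chosen after seeing the instance. With $K=3$, it gives an instance with seven products and $p_{\min}=0.01$ on which $Z^\infty$ is exact, but the conic relaxation has a gap above 8.8%. The gap survives any symmetric strengthening of the form (7) that keeps the same two shared variables.

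## 7 Lower Bound on Treewidth

A general formulation may connect the products through any network of auxiliary variables. Small treewidth still guarantees a small separator, but we no longer control how it divides the products. We therefore use a large pool of identical products, and form the groups after seeing the separator.

We need the following standard fact (Robertson and Seymour 1986). If a graph has treewidth less than $k$ and $X$ is a set of its vertices, then the vertices can be partitioned into $V_0,V_1,V_2$ such that $|V_0|\le k$, no edge joins $V_1$ and $V_2$, and each of $V_1$ and $V_2$ contains at most $2|X|/3$ vertices of $X$.

**Theorem 9** *Let $U\ge\ln100$ and let $k\ge1$ be an integer. There is a type on at most $45k\,e^U$ products with the following property. For every formulation of this type with treewidth less than $k$, we can add a second type so that $p_{\min}\ge e^{-U}$, $Z^\infty=Z^*$ and*

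$$Z^F\ge\Big(1+\frac U{150\,k\,(18k+U)}\Big)Z^*,$$

*whichever formulation the second type uses.*

*Proof.* Let $K=9k$ and $\kappa=U/(2K)$. Product 0 has weight 1 and revenue 2. Starting from $D_0=2$ and $R_0=1$, define for $i=1,\dots,K$

$$m_i=\lceil D_{i-1}\rceil,\qquad z_i=\frac{m_i}{4K},\qquad R_i=\frac{D_{i-1}R_{i-1}+z_i/10}{D_{i-1}+z_i},\qquad D_i=(1+\kappa)D_{i-1}+z_i.$$

There are $K$ *anchors*, and anchor $i$ has weight $\kappa D_{i-1}$ and revenue $R_i$. Letting $T=\sum_im_i$, there are also $3T$ *units*, each with weight $1/(4K)$ and revenue $1/10$.

We have $1/(4K)\le z_i/D_{i-1}\le1/(2K)$ and

$$R_i-\tfrac1{10}=\frac{R_{i-1}-\frac1{10}}{1+z_i/D_{i-1}}.$$

Hence $R_i-\frac1{10}\ge0.9\,e^{-1/2}>\frac12$, and the decrements $\delta_i=R_{i-1}-R_i$ satisfy

$$\delta_i=\big(R_i-\tfrac1{10}\big)\frac{z_i}{D_{i-1}}\ge\frac1{8K}.\tag{13}$$

Also, $D_K\le2(1+\kappa+\frac1{2K})^K\le2e^{(U+1)/2}$, so that

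$$D(\mathbf 1)=D_K+2\sum_iz_i\le3D_K<10\,e^{U/2}\le e^U.$$

It follows that there are at most $4Ke^U$ units and at most $5Ke^U=45k\,e^U$ products.

Take a formulation with treewidth less than $k$, and identify each product $j$ with its variable $x_j$. We apply the separator fact with $X$ equal to the set of anchors. Each of $V_1$ and $V_2$ contains at least $K/3-k\ge k+1$ anchors. Since $T\ge k$, one of them, say $V_1$, contains at least $T$ units.

From the units in $V_1$, we choose disjoint bundles of sizes $m_1,\dots,m_K$. Group $i$ consists of bundle $i$ and anchor $i$. Let $S_i$ contain product 0 and the first $i$ groups, so that $D(S_i)=D_i$ and $R(S_i)=R_i$.

We list product 0 and then the groups in sequence, with two options within group $i$. If the bundle comes first, then its total reward is $\delta_i$. If the anchor comes first, then it lowers the revenue to $R_i+\delta_i/(1+\kappa)$, so its reward is $\delta_i\kappa/(1+\kappa)$. In both cases, the whole group has reward $\delta_i$, and the revenue stays at least $R_i$ while the group is added. All of these lists are descending.

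Let $I$ be the set of indices of the anchors in $V_2$, and choose $i_1<\dots<i_{k+1}$ in $I$. We apply Lemma 6 to the $V_0$ coordinates of lifts of $S_0,S_{i_1},\dots,S_{i_{k+1}}$. This gives two mixtures $y,y'\in Q$ that agree on $V_0$. Let $F_i$ and $F'_i$ be the values that $x(y)$ and $x(y')$ take on group $i$. Then

$$\sum_{i\in I}|F_i-F'_i|\ge1,\qquad\ell(y)+\ell(y')\ge2-\sum_{i=1}^K\delta_i(F_i+F'_i).\tag{14}$$

We exchange the $V_2$ coordinates of $y$ and $y'$ to obtain $\bar y$ and $\bar y'$. The variables of each constraint lie within $V_0\cup V_1$ or within $V_0\cup V_2$, so both new points are in $Q$. Since $\bar y+\bar y'=y+y'$, the sum of their objective values is unchanged.

For each of the two new points, we form a list that starts each group with the part, bundle or anchor, on which $x$ is larger. Let $c$ and $c'$ be the resulting rewards, and consider $c\cdot x(\bar y)+c'\cdot x(\bar y')$.

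A group $i\notin I$ is unaffected by the exchange and contributes $\delta_i(F_i+F'_i)$. For $i\in I$, the bundle takes the larger value in one point and the anchor takes it in the other. This group contributes

$$2\delta_i\min\{F_i,F'_i\}+\Big(\delta_i+\frac{\delta_i\kappa}{1+\kappa}\Big)|F_i-F'_i|=\delta_i(F_i+F'_i)+\frac{\delta_i\kappa}{1+\kappa}|F_i-F'_i|.$$

By (13) and (14), we obtain

$$\ell(\bar y)+c\cdot x(\bar y)+\ell(\bar y')+c'\cdot x(\bar y')\ge2+\frac1{8K}\cdot\frac U{2K+U}.$$

So one of the two points, with its own rewards, has value at least $1+U/(144k(18k+U))$. The theorem follows from Lemma 5 with a small $\xi$. $\square$

**Corollary 10** *For $U\ge\ln100$ and $0<\varepsilon\le1$, let $k^*$ be the smallest $k$ such that some type-by-type method has error at most $\varepsilon$ and always has treewidth less than $k$. Then*

$$k^*=\Theta\Big(\min\Big\{\sqrt{U/\varepsilon},\ 1/\varepsilon\Big\}\Big),$$

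*with absolute constants.*

*Proof.* Theorem 9 gives $\varepsilon\ge\min\{U/(5400k^2),\,1/(300k)\}$ at $k=k^*$. For the other direction, Theorem 4(a) gives error at most $\varepsilon$ with $K=\lceil\min\{\sqrt{U/(2\varepsilon)},\,2/\varepsilon\}\rceil$, and the formulation in Section 4 has treewidth at most $6K$. $\square$

Theorem 9 also gives the price of removing the error altogether. Already at $U=\ln100$, a type-by-type method that never exceeds $Z^\infty$ must have treewidth at least $n/4500$ for infinitely many $n$.

## 8 Conclusions

The grid guarantee of Feldman and Topaloglu is tight for their knapsack subproblems, but concave subproblems achieve the same guarantee with roughly the square root of their number. Among type-by-type convex formulations, no further improvement in order is possible in treewidth when $p_{\min}\le0.01$. For block formulations with $o(n)$ sums, even the leading constant is optimal as $U$ and $K/U$ grow.

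Our guarantees compare with the grid-free bound, and they do not control the gap between $Z^\infty$ and $Z^*$. Our lower bounds concern formulations, so they leave open the running time needed to evaluate (1) at given penalties. The results are worst-case statements, and we have not tested the new bound computationally. It would be useful to compare it with adaptively refined grids on typical instances.
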